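\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage{hyperref}

\begin{document}
\title{Is Stackelberg Resilience Downward Closed?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A game is \emph{Stackelberg $k$-resilient} if its equilibrium utilities stay the same whenever $k$ distinct agents, in any order, may make absolute commitments. The main theorem of Landis and Schwartzbach (AAMAS'24) asserts that $k$-resilience implies $\ell$-resilience for all $\ell\le k$. We show that this theorem is false as stated. There is a game of perfect information with three agents, four leaves and no ties that is 3-resilient but neither 2-resilient nor 1-resilient. More generally, for every number of agents $n\ge3$, the implication fails for all $1\le\ell<k\le n$.

We then give a short proof of the part that survives. For pure-strategy equilibria of finite two-agent games without chance moves, downward closure holds if the game has perfect information or has no ties. An example shows that it can fail when the game has neither property.
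\end{abstract}

\section{Introduction}
An \emph{absolute commitment} binds an agent to a course of action that may depend on what other agents later commit to. We ask whether a game that withstands such commitments by many agents must also withstand commitments by a few. One would expect so, since each new commitment is a new opportunity to attack. But it is also a new opportunity to defend.

Consider a shopkeeper who is asked for protection money. If the shopkeeper refuses, the racketeer can drop the matter or send an enforcer, who can smash the shop or spare it. The enforcer would smash it, but the racketeer would rather drop the matter than send anyone, so the shopkeeper refuses. A racketeer who can commit does better by announcing,
\begin{quote}
``\emph{If you refuse, I will send the enforcer.}''
\end{quote}
Now the shopkeeper pays, and being the only other agent able to commit would not help. Suppose, however, that the enforcer can commit too, and that quiet payment is the enforcer's worst outcome, because it makes enforcers redundant. The shopkeeper can then answer,
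\begin{quote}
``\emph{I will refuse if the enforcer commits to sparing my shop. Otherwise I will pay.}''
\end{quote}
The enforcer obliges, and the racket collapses. The game can be attacked when one or two agents commit, but not when all three do.

We formalize this story in the model of Hall-Andersen and Schwartzbach \cite{HAS21}, which extends Stackelberg leadership \cite{vS34} by nested commitments reminiscent of Howard's metagames \cite{How71}. Resilience in this model was introduced by Landis and Schwartzbach. In \cite[Theorem~5]{LS23} they argue that 2-resilience implies 1-resilience, using an algorithm for two-agent games of perfect information, and they leave the general case open. In \cite[Theorem~14]{LS24} they state that $k$-resilience always implies $\ell$-resilience for $\ell\le k$, and call this \emph{downward closure}. We know of no other proof of that statement, and of no earlier counterexample. The idea of a third agent who could defuse a threat is theirs \cite[Fig.~5]{LS24}. In their example the attack survives when that agent commits last. In ours the victim moves first, and so has a way to put pressure on that agent.

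\subsection{Our Results}
The downward closure theorem cannot be proved at full strength, because it is false. We determine for which numbers of agents and commitments it fails, and give a short proof of what remains. Throughout, games are finite and have no chance moves, and strategies are pure, as in \cite{HAS21}. A game is \emph{generic} if no agent has the same utility at two different leaves.

\begin{theorem}[Counterexample, Theorem~\ref{thm:counter}]
There is a generic three-agent game of perfect information with four leaves that is 3-resilient, but neither 2-resilient nor 1-resilient.
\end{theorem}
This is the game of the story. It also refutes the monotonicity property stated in \cite{LS24}, according to which an attack survives when one more agent is given the last commitment. Nor can the theorem be rescued by restricting $k$ and $\ell$.

\begin{theorem}[Every Threshold Occurs, Theorem~\ref{thm:threshold}]
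For all $n\ge3$ and $2\le k\le n$, there is a generic $n$-agent game of perfect information that is $\ell$-resilient exactly for $k\le\ell\le n$.
\end{theorem}
This leaves only games with two agents.

\begin{theorem}[Two Agents, Theorems~\ref{thm:two} and~\ref{thm:ties}]
A 2-resilient two-agent game is 1-resilient if it has perfect information or is generic. There is a two-agent game with neither property for which the implication fails.
\end{theorem}
The proof needs no algorithm for computing equilibria, and it does not assume that they are unique. It rests on a familiar observation about reverse Stackelberg games (compare \cite{HAS21}): a leader who may react to the follower's commitment may also ignore it. The escrow mechanisms to which downward closure is applied in \cite[Theorem~13]{LS24} are two-agent games of perfect information, so that use of it remains justified.

\section{Preliminaries}
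We consider extensive-form games on agents $[n]=\{1,\dots,n\}$. An \emph{equilibrium} is a subgame perfect equilibrium in pure strategies. We write $E(H)$ for the set of utility vectors of the equilibria of $H$. When this set is non-empty, we put
$$\mu_i(H)=\min\{x_i \mid x\in E(H)\}.$$
If a game has an equilibrium, so does each of its subgames. We use the following standard form of backward induction.

\begin{lemma}\label{lem:root}
Suppose agent $i$ owns the root of $H$, and its children are the roots of subgames $H_1,\dots,H_r$, each of which has an equilibrium. Then
$$E(H)=\Big\{x\in\bigcup_t E(H_t)\;\Big|\; x_i\ge\max_t\mu_i(H_t)\Big\}.$$
\end{lemma}
\begin{proof}
An equilibrium of $H$ consists of an equilibrium of each $H_t$ and a choice of one that is best for $i$. So $x\in E(H_t)$ can be chosen if and only if every other subgame has an equilibrium that gives $i$ at most $x_i$. \qed
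\end{proof}
We call $\max_t\mu_i(H_t)$ the \emph{cutoff} at the root of $H$.

\subsection{Absolute Commitments in Games}
A \emph{cut} for agent $i$ keeps a non-empty set of actions at each information set of $i$, and deletes the other actions along with the subtrees below them. The \emph{empty cut} deletes nothing. The game $C_i(G)$ has a new root owned by $i$, with one subgame for each cut of $G$ for $i$. For a list $P=(p_1,\dots,p_m)$ of distinct agents, we set
$$C_P(G)=C_{p_1}(C_{p_2}(\cdots C_{p_m}(G)\cdots)).$$
This is the bottom-up expansion of \cite{HAS21,LS24}.

A play of $C_P(G)$ thus begins with commitments by $p_1,\dots,p_m$, in this order, and continues in a restricted copy of $G$. Below the commitment of an agent there is one copy of $G$ for each sequence of later commitments. The agent may cut these copies differently, which is how a commitment depends on later ones.

Given a strategy $s$ of agent $i$ in $G$, we say that $i$ \emph{commits to $s$} if they keep only the actions of $s$ in every copy. An agent's cut never restricts the choices of another agent at a node that can still be reached. Hence an agent who has not yet committed is free to follow any strategy $s$ of $G$: they can commit to $s$ if they are in $P$, and simply play $s$ otherwise.

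\section{Stackelberg Resilient Games}
The following definitions are those of \cite{LS24}.

\begin{definition}[Stackelberg Resilience]
We write $G\cong G'$ if $E(G)=E(G')$. For $1\le k\le n$, a game $G$ is \emph{$k$-resilient} if $C_P(G)\cong G$ for every list $P$ of $k$ distinct agents.
\end{definition}

\begin{definition}[Downward Closure]
\emph{Downward closure} is the assertion that every $k$-resilient game is $\ell$-resilient for all $1\le\ell\le k$.
\end{definition}

Suppose that $G$ is generic and has perfect information. We identify its leaves with their utility vectors, and write $x\succ_i y$ for $x_i>y_i$. Let $H$ be a subgame of some $C_P(G)$. Every leaf of $H$ is a copy of a leaf of $G$, and every agent ranks the leaves of $G$ strictly. By Lemma~\ref{lem:root} and induction, $E(H)$ has exactly one element, which we call the \emph{outcome} of $H$.

We say that agent $i$ can \emph{force} a set $X$ in $H$ if $i$ has a strategy under which every play ends in $X$. In that case the outcome of $H$ is at least as good for $i$ as the worst element of $X$, since otherwise $i$ would deviate to that strategy.

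\section{Failure of Downward Closure}
In this section, we first analyze the game from the introduction, and then adapt it to any number of agents. Let $G^*$ be the game in Fig.~\ref{fig:game}. Agent~1 either \emph{pays}, which ends the game in $w$, or \emph{refuses}. After a refusal, agent~2 either \emph{drops} the matter, ending in $z$, or \emph{escalates}. After an escalation, agent~3 either \emph{smashes}, ending in $a$, or \emph{spares}, ending in $b$. The utilities are
$$w=(1,3,0),\qquad z=(3,2,3),\qquad a=(0,1,2),\qquad b=(2,0,1),$$
so the agents rank the leaves as follows.
\begin{align*}
z&\succ_1 b\succ_1 w\succ_1 a,\\
w&\succ_2 z\succ_2 a\succ_2 b,\\
z&\succ_3 a\succ_3 b\succ_3 w.
\end{align*}

\begin{figure}
\centering
\begin{tikzpicture}
\node[draw,circle] (n1) at (0,0) {$1$};
\node[draw,circle] (n2) at (3,0) {$2$};
\node[draw,circle] (n3) at (6,0) {$3$};
\node (w) at (0,-1.7) {$w=(1,3,0)$};
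\node (z) at (3,-1.7) {$z=(3,2,3)$};
\node (a) at (6,-1.7) {$a=(0,1,2)$};
\node (b) at (9.2,0) {$b=(2,0,1)$};
\draw (n1) -- node[left]{pay} (w);
\draw[line width=0.5mm] (n1) -- node[above]{refuse} (n2);
\draw[line width=0.5mm] (n2) -- node[left]{drop} (z);
\draw (n2) -- node[above]{escalate} (n3);
\draw[line width=0.5mm] (n3) -- node[left]{smash} (a);
\draw (n3) -- node[above]{spare} (b);
\end{tikzpicture}
\caption{The game $G^*$, with its equilibrium in bold. Agents 1, 2 and 3 are the shopkeeper, the racketeer and the enforcer.}
\label{fig:game}
\end{figure}

\begin{theorem}\label{thm:counter}
The game $G^*$ is 3-resilient, but neither 2-resilient nor 1-resilient.
\end{theorem}
\begin{proof}
Without commitments, agent~3 smashes, agent~2 drops and agent~1 refuses. The outcome is $z$.

Let $P=(2)$ or $P=(2,1)$, and suppose agent~2 commits to escalating. Agent~3 has no commitment and smashes whenever reached, so the outcome of this subgame is $w$ or $a$. Agent~1 can force $\{w\}$, so it is $w$. As $w$ is the best leaf for agent~2, it is also the outcome of $C_P(G^*)$. Thus $G^*$ is neither 1-resilient nor 2-resilient.

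Now let $P$ be any order of all three agents. By committing to drop, agent~2 can force $\{w,z\}$. These are their two best leaves, so the outcome of $C_P(G^*)$ is $w$ or $z$. Suppose it is $w$. Consider whichever of agents 1 and 3 comes first in $P$, at their commitment node on the equilibrium path. We show that this agent has a profitable deviation.

If it is agent~3, let them commit to sparing. Agent~1 can then force $\{z,b\}$ by committing to refuse. These are the two best leaves for agent~1, so the outcome after the deviation is $z$ or $b$. Agent~3 prefers both to $w$.

If it is agent~1, let them make the following commitment.
\begin{quote}
1: ``\emph{I refuse if agent 3 commits to sparing. Otherwise I pay.}''
\end{quote}
That is, agent~1 keeps only \emph{refuse} in the copies of $G^*$ that follow agent~3's commitment to sparing, and only \emph{pay} in all other copies. Now no play ends in $a$. Moreover, agent~3 can force $\{z,b\}$ by committing to sparing, so the outcome is not $w$, their worst leaf. The outcome after the deviation is therefore $z$ or $b$. Agent~1 prefers both to $w$.

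Both cases are contradictory, so the outcome is $z$ for all six orders. \qed
\end{proof}

The example shows where the proof of \cite[Theorem~14]{LS24} breaks. That proof appends a new agent to a list that admits an attack, as we do in passing from $(2,1)$ to $(2,1,3)$. In its notation, the threatened agent $p$ is agent~1, the new agent $k$ is agent~3, and $u^{SPE,1}=w$, $u^{LSPE}=a$, $u^T=b$. Its last step argues that $k$ will not commit to $u^T$, because $k$ prefers $u^{LSPE}$. This assumes that $p$ either complies with the threat or defies it outright. However, $p$ commits before $k$, and can make defiance conditional on the commitment of $k$. Agent $k$ then chooses between $u^T$ and $u^{SPE,1}$, and $u^{LSPE}$ is not on offer. Conditional commitments by the middle agent are part of the model, and appear in \cite[Fig.~6]{LS24}.

To handle other values of $n$ and $k$, we allow several enforcers, and let the shopkeeper reward an enforcer who spares the shop. The end of the game becomes a short centipede game \cite{Ros81}, in which a commitment by either side is enough to spare the shop.

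\begin{theorem}\label{thm:threshold}
For all $n\ge3$ and $2\le k\le n$, there is a generic $n$-agent game of perfect information that, for $\ell\in[n]$, is $\ell$-resilient if and only if $\ell\ge k$.
\end{theorem}
\begin{proof}
Call an agent \emph{idle} if they own no node, and give idle agents arbitrary utilities without ties. An idle agent has only the empty cut, so deleting them from a list does not change the outcome.

For $k=n$, add idle agents $4,\dots,n$ to $G^*$. By the proof of Theorem~\ref{thm:counter}, every list of length $n$ has outcome $z$, while every non-empty prefix of $(2,1,4,\dots,n)$ has outcome $w$. These prefixes have lengths $1,\dots,n-1$.

For $k<n$, take agents 1 and 2, together with $n-k\ge1$ \emph{enforcers} and $k-2$ idle agents. As before, agent~1 pays (leaf $w$) or refuses, and after a refusal agent~2 drops (leaf $z$) or escalates. After an escalation, agent~1 names an enforcer $h$, who smashes (leaf $a_h$) or spares. If $h$ spares, agent~1 either withholds a reward (leaf $b_h$) or gives it (leaf $c_h$). Choose any generic utilities such that, for every enforcer $h$,
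\begin{align*}
&z\succ_1 b_h\succ_1 c_h\succ_1 w\succ_1 a_h,\\
&w\succ_2 z\succ_2\text{every other leaf},\\
&z\succ_h c_h\succ_h a_h\succ_h b_h,\quad\text{and $w$ is the worst leaf for $h$.}
\end{align*}
Without commitments, agent~1 withholds the reward, so every enforcer smashes. Agent~2 drops, agent~1 refuses, and the outcome is $z$.

If $\ell<k$, let $P$ consist of agent~2 and $\ell-1$ idle agents. By committing to escalate, agent~2 leaves agent~1 a choice between $w$ and the leaves $a_h$, and so obtains their best leaf $w$. The game is not $\ell$-resilient.

If $\ell\ge k$, every list $P$ of length $\ell$ contains agent~1 or an enforcer, since there are only $k-1$ other agents. Fix an enforcer $h$ such that $P$ contains at least one of 1 and $h$. Let $s$ be the strategy of agent~1 that refuses, names $h$ and gives the reward. Agent~2 can force $\{w,z\}$, so the outcome is $w$ or $z$. Suppose it is $w$, and consider the first of 1 and $h$ to appear in $P$, at their commitment node on the equilibrium path. The other of the two has not committed at that point.

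If the first is $h$, let them commit to sparing. Agent~1 can then force $\{z,c_h\}$ by following $s$, so the outcome after the deviation is not $w$. It is therefore better than $w$ for $h$.

If the first is agent~1, let them commit to $s$. Every play now ends in $z$, $a_h$ or $c_h$, and $h$ can force $\{z,c_h\}$ by sparing. So the outcome after the deviation is $z$ or $c_h$, and agent~1 prefers both to $w$.

In both cases the deviation is profitable, a contradiction. Hence the outcome is $z$, and the game is $\ell$-resilient. \qed
\end{proof}

\section{Downward Closure for Two Agents}
We now turn to games with two agents. The idea is easiest to see when $G$ is generic and has perfect information. Let $z$, $w$ and $y$ be the outcomes of $G$, $C_1(G)$ and $C_{(1,2)}(G)$. Then
$$z_1\le w_1\le y_1.$$
The first inequality holds because agent~1 may make the empty cut. For the second, let agent~1 commit to the strategy with which they reach $w$ in $C_1(G)$. Agent~2 can then do no better than a best reply, which gives $w$ again. If $G$ is 2-resilient, then $y=z$, and so $w=z$.

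To allow several equilibria, we run the same argument with sets. For a strategy $s$ of agent~1, let $G|s$ be the game $G$ cut down to $s$. Let $D_s$ be the subgame of $C_{(1,2)}(G)$ that follows agent~1's commitment to $s$.

In a game where only agent~2 has choices, the equilibrium vectors are exactly the attainable vectors that are best for agent~2. Indeed, an optimal strategy is optimal in every subgame on its path, and by induction it can be replaced by an equilibrium in each maximal subgame off its path. Both $G|s$ and $D_s$ are games of this kind, and they have the same attainable vectors. Hence
\begin{equation}\label{eq:ignore}
E(D_s)=E(G|s).
\end{equation}

\begin{lemma}\label{lem:freeze}
Let $H$ be a two-agent game that has an equilibrium.
\begin{enumerate}
\item[(a)] Every $x\in E(H)$ lies in $E(H|s)$ for some strategy $s$ of agent~1.
\item[(b)] If $H$ is generic or has perfect information, then $E(H|s)\subseteq E(H)$ for some strategy $s$ of agent~1.
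\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take an equilibrium with vector $x$, and let $s$ be the strategy of agent~1 in it. Agent~2 plays a best reply to $s$, so $x\in E(H|s)$. If $H$ is generic, all best replies reach the same leaf, so $E(H|s)=\{x\}$ and (b) follows too.

For perfect information, we prove (b) by induction on the tree, the case of a leaf being trivial. If agent~1 owns the root, let $s$ move to a subgame $H_t$ that maximizes $\mu_1(H_t)$, and follow the strategy given by induction there. Then $E(H|s)\subseteq E(H_t)\subseteq E(H)$ by Lemma~\ref{lem:root}. If agent~2 owns the root, let $s$ follow the strategy given by induction in every $H_t$. In passing from $H$ to $H|s$, the union in Lemma~\ref{lem:root} can only shrink, and the cutoff can only rise. \qed
\end{proof}

\begin{theorem}\label{thm:two}
Let $G$ be a two-agent game that is generic or has perfect information. If $C_{(1,2)}(G)\cong G$, then $C_1(G)\cong G$. In particular, if $G$ is 2-resilient, then it is 1-resilient.
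\end{theorem}
\begin{proof}
Let $D=C_{(1,2)}(G)$ and assume $E(D)=E(G)$. If this set is empty, then so is $E(C_1(G))$, because $G$ is a subgame of $C_1(G)$. Otherwise every subgame of $D$ has an equilibrium. This includes every game $H$ obtained from $G$ by a cut for agent~1, since agent~2 may make the empty cut. Applying Lemma~\ref{lem:root} at the two roots gives
$$E(C_1(G))=\{x\in A\mid x_1\ge\alpha\},\qquad E(D)=\{x\in B\mid x_1\ge\beta\},$$
where $A,B$ are the respective unions and $\alpha,\beta$ the respective cutoffs.

Each strategy $s$ of agent~1 in such a game $H$ extends to $G$, with $H|s=G|s$. By \eqref{eq:ignore}, $E(H|s)$ is then the set of equilibrium vectors of a subgame at the root of $D$. So Lemma~\ref{lem:freeze}(a) gives $A\subseteq B$, and Lemma~\ref{lem:freeze}(b) gives $\alpha\le\beta$. The empty cut gives $E(G)\subseteq A$ and $\mu_1(G)\le\alpha$. Therefore
$$\beta\le\mu_1(D)=\mu_1(G)\le\alpha\le\beta,$$
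so $\alpha=\beta$, and
$$E(C_1(G))=A\cap E(D)=A\cap E(G)=E(G).$$
The last statement follows by applying this to both orders of the agents. \qed
\end{proof}

With a third agent, \eqref{eq:ignore} can fail, because a follower who faces a fixed strategy of the leader still has someone else to influence. With two agents, the only step that uses the hypothesis on $G$ is Lemma~\ref{lem:freeze}(b). We finish by showing that this hypothesis cannot be dropped.

\begin{theorem}\label{thm:ties}
There is a two-agent game, with ties and imperfect information, that is 2-resilient but not 1-resilient.
\end{theorem}
\begin{proof}
In the game $G$, agent~1 chooses $T$, $B$ or $O$. The action $O$ ends the game with utilities $(2,0)$. Otherwise agent~2 chooses $L$ or $R$, without learning whether $T$ or $B$ was played, and the utilities are
$$\begin{array}{c|cc}
 & L & R\\\hline
T & (3,0) & (0,0)\\
B & (0,2) & (1,1)
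\end{array}$$
A restriction of $G$ that keeps all of $T,B,L,R$ has the equilibrium $(T,L)$. Any other restriction has perfect information or leaves choices to agent~1 alone. So all games below have equilibria, and Lemma~\ref{lem:root} applies.

The equilibria of $G$ are $(T,L)$ and $(O,R)$. Thus $E(G)=\{(3,0),(2,0)\}$, and these are the only leaves that give agent~1 at least 2. If agent~1 cuts away $O$, the only equilibrium is $(T,L)$. Hence $E(C_1(G))=\{(3,0)\}$, and $G$ is not 1-resilient.

In $C_{(2,1)}(G)$, agent~1 can answer any commitment by committing to $O$. So every subgame at the root has its equilibrium vectors in $E(G)$, and the cutoff for agent~2 is 0. Committing to $L$ yields $(3,0)$, and committing to $R$ yields $(2,0)$. Thus $C_{(2,1)}(G)\cong G$.

In $C_{(1,2)}(G)$, let $H$ be the subgame after any commitment of agent~1. We claim that $\mu_1(H)\le2$. This is clear unless $(3,0)\in E(H)$, in which case the cutoff for agent~2 at the root of $H$ is at most 0. Every leaf gives agent~2 at least 0, so $E(H)$ then also contains the vector that results when agent~2 commits to $R$. That vector gives agent~1 at most 2, which proves the claim. Committing to $O$ yields $(2,0)$, so the cutoff for agent~1 is exactly 2. Committing to $T$ leaves agent~2 indifferent, and so admits $(3,0)$. Thus $C_{(1,2)}(G)\cong G$ as well. \qed
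\end{proof}

\end{document}
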